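\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{value}}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sunif}{S_{\mathrm{unif}}}
\newcommand{\Sbern}{S_{\Ber}}
\newcommand{\Ssoft}{S_{\mathrm{soft}}}
\newcommand{\Sshift}{S_{\mathrm{shift}}}

\title{No-Compromise Averaging Costs One Extra Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy for choosing among $n$ items from noisy samples is \emph{safe} if its expected value is never below that of a uniformly random choice. We determine how much value this requirement can cost. Take any rule that sees $m$ samples per item and spreads its weight over $k\le\sqrt n$ items. In the worst case, the best safe replacement for it loses $\Theta(\min\{1,\sqrt{\log n/m}\})$ if it sees $m$ samples per item, and $\Theta(\min\{1,\sqrt{\log n/(m+k)}\})$ if it sees $m+1$. Thus the last sample is worth $k$ ordinary ones. We also give the tight rates for larger $k$. For fixed $m$ and many items, the losses $\gamma$ to uniform choice and $\rho$ to empirical risk minimization that an $m$-sample strategy can guarantee have the exact frontier $\sqrt\gamma+\sqrt\rho=1$. For $m=1$, the variance-over-mean gain of Bhaskara, Cutkosky, Kumar and Purohit is optimal under every i.i.d.\ prior, up to a term exponentially small in $n$.
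\end{abstract}

\section{Introduction}

Suppose that $n$ items have unknown means $x_1,\dots,x_n\in[0,1]$, and that we must choose one after seeing a single unbiased sample of each. Bhaskara, Cutkosky, Kumar and Purohit~\cite{BCKP} ask for a ``no-compromise'' strategy, which does at least as well as uniform choice on every instance. They construct an admissible one, $\Sbern$, which gains about $\sigma^2/\mu$ over uniform choice, where $\mu$ and $\sigma^2$ are the mean and variance of the $x_i$. They leave open what to do with several samples per item.

The gain $\sigma^2/\mu$ can be a small part of what is available. Let an $\eps^2$ fraction of the items have mean $1$, let the rest have mean $\eps$, and let there be no noise. Empirical risk minimization (ERM), which picks the largest sample, has value $1$. The value of $\Sbern$ is about $2\eps$. Admissibility does not tell us whether this gap is a defect of $\Sbern$ or a consequence of the guarantee.

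\subsection{The cost of never losing}

We show that it is a consequence of the guarantee, and that it persists for every fixed number $m$ of samples. With enough items, every no-compromise strategy has an instance on which it loses almost $1$ to ERM. The reason is that $m$ samples can be enough to find the good items without being enough to verify that they are good, however many items are pooled.

One further sample per item removes this obstacle. With it we can follow any $m$-sample rule that averages over many items, at vanishing loss, while never falling below uniform choice. We find the optimal loss in both cases.

\subsection{Problem setup}

We call a strategy \emph{safe} if it has the no-compromise guarantee, and \emph{$k$-spread} if it never gives an item weight above $1/k$. An example of a $k$-spread strategy is $\ERM_k$, which averages the $k$ items with the largest sample means. Every strategy is $1$-spread.

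We are given a $k$-spread target $T$ that uses $m$ samples per item. We must design a safe strategy $S$ that uses $m+r$ samples per item and is nearly as good as $T$ on every instance $D$. The worst-case cost of doing so is
\begin{equation}\label{eq:price}
R_r(n,k,m)=\sup_T\ \inf_{S\text{ safe}}\ \sup_D\ \bigl[\val(T;D)-\val(S;D)\bigr].
\end{equation}
Without safety we could take $S=T$ and lose nothing, so all of $R_r$ is due to the guarantee.

\subsection{Contributions}

\textbf{Tight rates.}
Our main result (Theorem~\ref{thm:main}) is that, whenever $K=n/k$ exceeds an absolute constant,
\[
R_0\asymp\min\left\{1,\ \frac{\log K}{\sqrt{m\min\{m,\log n\}}}\right\},
\qquad
R_1\asymp\min\left\{R_0,\ \sqrt{\frac{\log K}{k}}\right\}.
\]
Here $\asymp$ hides absolute constants. For example, if $k=\sqrt n$ and $m\le\log n$, then $R_0$ is a constant, while $R_1$ has order $n^{-1/4}\sqrt{\log n}$. The first rate is attained by a strategy that ignores $T$ and competes with the true best $k$ items. So without an extra sample, safely matching a rule that sees the same data is as hard as matching an oracle. The lower bounds use secret sharing.

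\textbf{The $\Sshift$ strategy.}
The rate $\sqrt{\log K/k}$ is attained by an explicit strategy that uses $T$ as a black box (Section~\ref{sec:shift}). It pools the extra samples of different items and is exactly safe for every $n$.

\textbf{The exact frontier for ERM.}
Fix $m$ and let $n/k\to\infty$. An $m$-sample strategy can stay within $\gamma+o(1)$ of uniform choice and within $\rho+o(1)$ of $\ERM_k$ if and only if $\sqrt\gamma+\sqrt\rho\ge1$ (Section~\ref{sec:erm}). The samples in the hard instances take three values.

\textbf{Optimality of $\Sbern$.}
When the items are drawn independently from any prior, no safe one-sample strategy gains more than $\sigma^2/\mu$, even if it is designed for that prior. The strategy $\Sbern$ gains a $1-(1-\mu)^{n-1}$ fraction of this (Section~\ref{sec:warm}).

\section{Related work}

\paragraph{Dominating a benchmark.}
The model is that of~\cite{BCKP}, which is the closest work to ours. Its authors prove that two different constant strategies on two items cannot be dominated simultaneously. Their argument does not bound the size of the conflict, and it does not treat data-dependent targets or repeated samples. Rounding bounded outcomes to bits, which both they and we use, is standard in treatment choice~\cite{Stoye}.

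\paragraph{Improving rules.}
Rules that raise expected payoff in every environment have been studied for learning automata~\cite{LT}, for imitation~\cite{Schlag98,Schlag99} and for reinforcement~\cite{BMS}. Schlag~\cite{Schlag98} and B\"orgers, Morales and Sarin~\cite{BMS} show that this property forces linearity in the observed payoffs, and our warm-up adapts their argument. The update inside $\Sshift$ is the linear rule from this literature. There it is driven by repeated draws from the same actions. We have only one fresh draw per item, and the new step is to preserve the guarantee as the items are used up.

\paragraph{Online learning with a baseline.}
Trade-offs between regret to a baseline and regret to the best expert are studied in~\cite{EKMW,Koolen,SNL}. Those bounds allow a small positive regret to the baseline, whereas safety allows none. Our analysis of the value of $\Sshift$ uses the Prod argument of~\cite{CMS}.

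\paragraph{Empirical Bayes with replicates.}
It is classical that the posterior mean after $m$ Bernoulli trials involves $m+1$ moments of the prior, of which only $m$ are identified~\cite{Robbins}; see~\cite{LiYang} for recent work on this gap. Section~\ref{sec:erm} uses an extreme case of it. Ignatiadis, Saha, Sun and Muralidharan~\cite{ISSM}, building on work of Johns, hold out one replicate and asymptotically match the Bayes estimator based on the others. This is the closest precedent for our use of an extra sample. These works concern estimation error and impose no dominance constraint.

\paragraph{Secret sharing.}
Our main lower bound uses Shamir's scheme~\cite{Shamir}. Hiding information in examples until enough of them have been seen is a known device in learning theory~\cite{DGR}. We arrange for the secret that is revealed to depend on the number of successes in the sample.

\section{Preliminaries}

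Let $n\ge2$, let $\Delta_n$ be the probability simplex, and let logarithms be natural. An \emph{instance} $D=(D_1,\dots,D_n)$ consists of distributions on $[0,1]$ with means $x=(x_1,\dots,x_n)$. Write $\mu(x)=\frac1n\sum_ix_i$. Throughout, $1\le k<n$ is an integer and $K=n/k$.

\begin{definition}[Strategies and safety]
An \emph{$m$-sample strategy} is a measurable map $S:[0,1]^{n\times m}\to\Delta_n$. Its value is $\val(S;D)=\E\langle S(y),x\rangle$, where the entries $y_{it}\sim D_i$ are independent. It is \emph{safe} if $\val(S;D)\ge\mu(x)$ for all $D$, and \emph{$k$-spread} if $S(y)_i\le1/k$ for all $y$ and $i$.
\end{definition}

We identify a randomized procedure with its expected output given $y$. We write $\Sunif=(1/n,\dots,1/n)$, and we let $I\sim S(y)$ denote the selected item. Ties in $\ERM_k$ may be broken arbitrarily.

\begin{definition}[Priors]
A \emph{prior} $\Pi$ is a distribution over distributions on $[0,1]$. We write $\val(S;\Pi)$ for the expectation of $\val(S;D)$ when $D_1,\dots,D_n$ are drawn independently from $\Pi$, and $\mu_\Pi$ and $\sigma^2_\Pi$ for the resulting mean and variance of $x_1$.
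\end{definition}

A safe strategy has $\val(S;\Pi)\ge\mu_\Pi$ for every prior. Also, if $\val(T;\Pi)-\val(S;\Pi)\ge g$, then some instance has a gap of at least $g$.

\section{Warm up: One sample}\label{sec:warm}

The strategy $\Sbern$ of~\cite{BCKP} draws independent bits $z_i\sim\Ber(y_i)$. It selects uniformly among the items with $z_i=1$, or among all items if there are none. It is shown in~\cite{BCKP} to be safe.

\begin{theorem}\label{thm:one}
Let $\Pi$ be a prior with $\mu=\mu_\Pi\in(0,1)$ and $\sigma^2=\sigma_\Pi^2$. Every safe one-sample strategy $S$ satisfies
\[
\val(S;\Pi)\le\mu+\frac{\sigma^2}{\mu},
\qquad\text{while}\qquad
\val(\Sbern;\Pi)=\mu+\bigl(1-(1-\mu)^{n-1}\bigr)\frac{\sigma^2}{\mu}.
\]
\end{theorem}

\begin{proof}
Let $P$ be the marginal law of a sample under $\Pi$; its mean is $\mu$. For $u\in[0,1]$, let $g_i(u)$ be the expectation of $S(y)_i-1/n$ when $y_i=u$ and the other coordinates are independent draws from $P$.

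Consider the instance with $D_i=Q$ and $D_j=P$ for $j\ne i$. If $x_Q$ is the mean of $Q$, then safety says that $(x_Q-\mu)\,\E_Q[g_i]\ge0$. When $x_Q=\mu$, we can mix $Q$ with a vanishing point mass at $0$, or at $1$, and conclude that $\E_Q[g_i]=0$. Taking $Q$ supported on one or two points gives $g_i(\mu)=0$ and $g_i(u)/(u-\mu)=g_i(u')/(u'-\mu)$ for all $u<\mu<u'$. Hence $g_i(u)=\lambda_i(u-\mu)$ for some $\lambda_i$, and
\[
\val(S;\Pi)=\mu+\sum_i\lambda_i\,\E[x_i(y_i-\mu)]=\mu+\sigma^2\sum_i\lambda_i=\mu-\frac{\sigma^2}{\mu}\sum_ig_i(0).
\]
Weights are nonnegative, so $g_i(0)\ge-1/n$. For $\Sbern$ we have $g_i(0)=((1-\mu)^{n-1}-1)/n$.
\end{proof}

For the noiseless prior of the introduction, $\mu+\sigma^2/\mu=\E[x_1^2]/\E[x_1]\le2\eps$. So every safe one-sample strategy has value at most $2\eps$ there. Theorem~\ref{thm:shift} below, with $T=\ERM_k$ and $k=\lfloor\sqrt n\rfloor$, gives a safe two-sample strategy whose value tends to $1$.

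\section{Two safe strategies}\label{sec:upper}

\subsection{With an extra sample: $\Sshift$}\label{sec:shift}

A natural plan is to compare $T$ with $\Sunif$ on the extra samples and follow the winner. This is only approximately safe, since the comparison can fail when $T$ is slightly worse. We instead visit groups of items in random order, and we let each group's extra samples affect only that group and the later ones. The current group is a uniform draw from exactly the groups that it affects. As a result, the expected gain of each step is a nonnegative multiple of a square.

Let $T$ be a $k$-spread $m$-sample strategy, and let $z_i$ be the extra sample of item $i$. Put $B=\lceil K\rceil-1\ge1$ and $\eta=\sqrt{\log(B+1)/k}$. If $\eta>1/2$, set $\Sshift=\Sunif$. Otherwise proceed as follows.
\begin{enumerate}
\item From the first $m$ samples $y$, draw a set $A$ of $k$ \emph{leaders} with $\Pr[i\in A\mid y]=kT(y)_i$. This can be done by systematic sampling: lay intervals of lengths $kT(y)_i\le1$ end to end, and take those containing $U,U+1,\dots,U+k-1$, for $U$ uniform on $[0,1)$.
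\item Split the other $n-k\le kB$ items into $k$ possibly empty sets of at most $B$ \emph{followers}. Match the leaders to these sets by a uniformly random bijection. List the resulting groups in uniformly random order as $(\ell_1,F_1),\dots,(\ell_k,F_k)$.
\item Set $a_0=1/(B+1)$, and for $t=1,\dots,k$ set
\[
\xi_t=\frac1B\sum_{j\in F_t}(z_{\ell_t}-z_j),\qquad
a_t=a_{t-1}+\eta\,a_{t-1}(1-a_{t-1})\,\xi_t,\qquad
\lambda_t=\frac{a_t-a_0}{1-a_0}.
\]
\item Give weight $(1-\lambda_t)/n$ to each $j\in F_t$, and weight $(1+|F_t|\lambda_t)/n$ to $\ell_t$.
\end{enumerate}
Since $|\xi_t|\le1$, we have $a_t\in(0,1)$ and $\lambda_t\in[-1/B,1]$. So the weights are nonnegative, and they sum to one.

\begin{theorem}\label{thm:shift}
For every $m\ge0$ and every $k$-spread $m$-sample strategy $T$, the $(m+1)$-sample strategy $\Sshift$ is safe, and on every instance
\[
\val(\Sshift;D)\ge\val(T;D)-4\sqrt{\frac{\log\lceil K\rceil}{k}}.
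\]
\end{theorem}

\begin{proof}
The case $\eta>1/2$ is trivial. Otherwise let $d_t=\frac1B\sum_{j\in F_t}(x_{\ell_t}-x_j)$. Step 4 gives
\begin{equation}\label{eq:shiftvalue}
\val(\Sshift;D)=\mu(x)+\frac{B+1}{n}\,\E\sum_{t=1}^k(a_t-a_0)\,d_t.
\end{equation}

\emph{Safety.} Put $G_s=\sum_{t\ge s}d_t$, so that $\sum_t(a_t-a_0)d_t=\sum_s(a_s-a_{s-1})G_s$. Condition on $y$, on the unordered collection of groups, and on the first $s-1$ groups with their extra samples. This determines $a_{s-1}$ and $G_s$. The next group is uniform among those remaining, and its extra samples are fresh. So $\xi_s$ has conditional mean $G_s/(k-s+1)$, and
\[
\E[(a_s-a_{s-1})G_s]=\frac{\eta}{k-s+1}\,\E\bigl[a_{s-1}(1-a_{s-1})\,G_s^2\bigr]\ge0.
\]

\emph{Value.} If every $a_t$ with $t\ge1$ were replaced by $1$, the followers would get no weight. Averaged over the bijection, each leader would get weight $1/k$, and by Step 1 the value would be $\val(T;D)$. Subtracting~\eqref{eq:shiftvalue} gives
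\[
\val(T;D)-\val(\Sshift;D)=\frac{B+1}{n}\,\E\sum_t(1-a_t)\,d_t.
\]
Given all the ordered groups and the extra samples of the first $t-1$ of them, $\xi_t$ has mean $d_t$. Hence
\[
\E[(1-a_t)d_t]=\E[(1-a_{t-1})\xi_t]-\eta\,\E[a_{t-1}(1-a_{t-1})d_t^2]\le\E[(1-a_{t-1})\xi_t].
\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, every outcome satisfies
\[
\log(B+1)\ge\log\frac{a_k}{a_0}=\sum_t\log\bigl(1+\eta(1-a_{t-1})\xi_t\bigr)\ge\eta\sum_t(1-a_{t-1})\xi_t-\eta^2k.
\]
Thus $\sum_t(1-a_{t-1})\xi_t\le2\eta k$. As $(B+1)/n\le2/k$, the loss is at most $4\eta$.
\end{proof}

The case $m=0$ lies in the one-sample model of~\cite{BCKP}. For example, if the items are iterates of an optimizer, we can dominate uniform averaging and nearly match the average of the last $k$ iterates. Under a prior, additional items can replace the spread condition.

\begin{corollary}
Let $T$ be any $m$-sample strategy on $n_0\ge2$ items. For each $k$ there is a safe $(m+1)$-sample strategy $S$ on $kn_0$ items with $\val(S;\Pi)\ge\val(T;\Pi)-4\sqrt{\log n_0/k}$ for all priors $\Pi$.
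\end{corollary}

\begin{proof}
Run $T$ on $k$ disjoint batches and average the outputs. This strategy is $k$-spread and has the same value as $T$ under every prior. Apply Theorem~\ref{thm:shift} to it.
\end{proof}

\subsection{Without an extra sample: $\Ssoft$}\label{sec:soft}

Let $m\ge1$. Round each sample $y_{it}$ to an independent bit with mean $y_{it}$, and let $h_i\sim\Bin(m,x_i)$ count the ones of item $i$. The strategy $\Ssoft$ gives item $i$ the weight $e^{\beta h_i}/Z$, where $Z=\sum_je^{\beta h_j}$ and $\beta=\min\{1,\sqrt{\log n/m}\}$.

Let $L(u)=m\log(1+(e^\beta-1)u)$, so that $W_i=e^{\beta h_i-L(x_i)}$ has mean one. We use the following second-moment estimate, proved in Appendix~\ref{app:soft}.

\begin{lemma}\label{lem:second}
Let $e_j=-\E\log\bigl(\frac1j\sum_{i\le j}W_i\bigr)$. Then $e_j\ge0$ and $\frac1k\sum_{j\le k}e_j\le5+\frac14\log K$.
\end{lemma}

\begin{theorem}\label{thm:soft}
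The strategy $\Ssoft$ is safe. If $x_1\ge\dots\ge x_n$, then for every $k$,
\[
\val(\Ssoft;D)\ge\frac1k\sum_{j\le k}x_j-\frac{3\log K+12}{\sqrt{m\min\{m,\log n\}}}.
\]
\end{theorem}

\begin{proof}
Let $q_i=\Pr[I=i]$ and $V=\val(\Ssoft;D)$. The quantity $(e^{\beta h_i}-e^{\beta h_j})/Z$ increases with $h_i$, and it has mean zero when $x_i=x_j$. So $x_i\ge x_j$ implies $q_i\ge q_j$, and
$V-\mu(x)=\frac1n\sum_{i<j}(x_i-x_j)(q_i-q_j)\ge0$.

Next, $\E[Ze^{-L(x_I)}]=\sum_i\E W_i=n$. By the concavity of $L$ and of the logarithm,
\[
L(V)\ge\E L(x_I)\ge\E\log Z-\log n.
\]
Since $Z\ge e^{L(x_j)}\sum_{i\le j}W_i$, we get $L(x_j)-L(V)\le\log(n/j)+e_j$. The right side is nonnegative, and $L'\ge m(1-e^{-\beta})\ge m\beta/2$ on $[0,1]$. Hence $x_j-V\le\frac{2}{m\beta}(\log(n/j)+e_j)$. Now average over $j\le k$, using Lemma~\ref{lem:second}, the bound $\frac1k\sum_{j\le k}\log(n/j)\le\log K+1$, and $m\beta=\sqrt{m\min\{m,\log n\}}$.
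\end{proof}

\section{Impossibility of matching ERM}\label{sec:erm}

Our lower bounds use two priors that generate the same, or nearly the same, data. The target chooses well under the first. Under the second, the same choices are below average, and there are no better items within reach to make up the loss. For ERM the priors come from the following lemma, proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $m\ge1$ and $\eps\in(0,1/2)$. There are finitely supported probability measures $\nu$ on $[0,\eps]\cup\{1\}$ and $\nu'$ on $[0,\eps]$ with the same first $m$ moments, such that
\[
\nu(\{1\})\ge\Bigl(\frac{\eps}{3m}\Bigr)^{2m}
\qquad\text{and}\qquad
\int_{[0,\eps]}\theta^m\,d\nu(\theta)\le\eps\,\nu(\{1\}).
\]
\end{lemma}

\begin{theorem}\label{thm:erm}
Let $m\ge1$ and $\gamma,\rho\ge0$. Consider the requirement that an $m$-sample strategy $S$ satisfy, on every instance,
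\begin{equation}\label{eq:both}
\val(S;D)\ge\mu(x)-\gamma
\qquad\text{and}\qquad
\val(S;D)\ge\val(\ERM_k;D)-\rho,
\end{equation}
where $\ERM_k$ also uses $m$ samples.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\eps\in(0,1/2)$ and $K\ge(3m/\eps)^{2m+2}$, then~\eqref{eq:both} implies $\sqrt{\gamma+2\eps}+\sqrt{\rho+2\eps}\ge1$.
\item If $\sqrt\gamma+\sqrt\rho=1$, then some $S$ satisfies both inequalities up to an additive $1/(2\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\gamma'=\gamma+2\eps$, $\rho'=\rho+2\eps$ and $c=\sqrt{\gamma'}/(\sqrt{\gamma'}+\sqrt{\rho'})\in(0,1)$. Under the prior $\Pi$, an item is a point mass at $c$ with probability $1-\eps$. Otherwise it is $\Ber(\theta)$ with $\theta\sim\nu$. Define $\Pi'$ in the same way from $\nu'$.

The moments match, so the samples have the same law under both priors. The samples also reveal which items are Bernoulli. Hence $S$ selects a Bernoulli item with the same probability $q$ under both priors. Under $\Pi'$ we have $\val(S;\Pi')\le(1-q)c+\eps$ and $\mu_{\Pi'}\ge c-\eps$. The first inequality of~\eqref{eq:both} therefore gives $qc\le\gamma'$.

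Now work under $\Pi$, and call an item \emph{perfect} if all its samples equal $1$. The number $N$ of perfect items is binomial, with $\E N\ge n\eps\,\nu(\{1\})\ge9k/\eps$. By Chebyshev's inequality, $\Pr[N<k]\le4/\E N\le\eps$. When $N\ge k$, the strategy $\ERM_k$ uses only perfect items. Given the data, each of these has mean $1$ with probability at least $1/(1+\eps)$. Thus $\val(\ERM_k;\Pi)\ge1-2\eps$. Since $\val(S;\Pi)\le1-(1-q)(1-c)$, the second inequality of~\eqref{eq:both} gives $(1-q)(1-c)\le\rho'$. Together,
\[
1=q+(1-q)\le\frac{\gamma'}{c}+\frac{\rho'}{1-c}=\bigl(\sqrt{\gamma'}+\sqrt{\rho'}\bigr)^2.
\]

(ii) Let $\hat\mu$ be the average of all samples and $\mu=\mu(x)$, so that $\E|\hat\mu-\mu|\le1/(2\sqrt n)$. Let $p=\min\{1,\gamma/\hat\mu\}$, with $p=1$ if $\hat\mu=0$. Output $p\,\ERM_k+(1-p)\Sunif$. On every outcome the loss to $\Sunif$ is at most $p\mu\le\gamma+|\hat\mu-\mu|$. The loss to $\ERM_k$ is at most $(1-p)(1-\mu)\le\rho+|\hat\mu-\mu|$, because $(1-\gamma/u)(1-u)\le(1-\sqrt\gamma)^2$ for $u>0$.
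\end{proof}

In particular, for fixed $m$ and $K\to\infty$, every safe strategy has an instance on which its value is $o(1)$ and the value of $\ERM_k$ is $1-o(1)$.

\section{A tight lower bound}\label{sec:lower}

Theorem~\ref{thm:erm} needs $\log K$ of order at least $m\log m$, and it does not cover strategies with an extra sample. We now remove both limitations by using a different target. Define
\[
\psi_0=\min\left\{1,\ \frac{\log K}{\sqrt{m\min\{m,\log n\}}}\right\},
\qquad
\psi_1=\min\left\{\psi_0,\ \sqrt{\frac{\log K}{k}}\right\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $K_0,C_1,C_2>0$ such that, for all $m\ge1$, all $n,k$ with $K\ge K_0$, and $r\in\{0,1\}$,
\[
C_1\psi_r\le R_r(n,k,m)\le C_2\psi_r.
\]
\end{theorem}

The value of a $k$-spread strategy is at most the average of the $k$ largest means. So the upper bounds follow from Theorems~\ref{thm:shift} and~\ref{thm:soft}, together with the trivial bound $R_r\le1$.

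For the lower bound we plant a few slightly good items and a few slightly bad ones, too few to be found from their sample means. On the order of $k$ items display a flag in the low-order digits of their samples. Flagged items are good under one prior and bad under the other. The difficulty is that a strategy could pool the samples of the flagged items to learn which prior holds. We prevent this by letting the visibility of a flag depend on the sample, in a way that exactly cancels the evidence in $m$ of the draws.

Fix $r\in\{0,1\}$ and put
\[
M=m+r,\qquad \delta=K^{-1/2},\qquad \tau=\psi_r/100.
\]
We assume throughout that $K$ exceeds a large absolute constant. Note that $m\psi_0^2\le\log K$. If $m\le\log n$, this follows from $\psi_0^2\le\psi_0$, and otherwise it follows from $K\le n$. Hence $m\tau^2\le10^{-4}\log K$.

\subsection{Hiding a flag in the samples}

By Chebyshev's inequality, $\Bin(m,1/2)$ gives mass at least $3/4$ to $\{h\in\{0,\dots,m\}:|h-m/2|\le\sqrt m\}$. Let $H$ consist of the even members of this set or of the odd ones, whichever have more mass. Then $H$ has mass at least $3/8$. Let $\F$ be a finite field with more than $5m^2$ elements.

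Each item has a \emph{class} $c\in\{-1,0,+1\}$ and \emph{secrets} $s_h\in\{0,1\}\subseteq\F$ for $h\in H$. For each $h\in H$ it also has polynomials $f_{h,1}$ and $f_{h,0}$ over $\F$, with $h$ and $m-h$ coefficients respectively. (A polynomial with $j$ coefficients has degree less than $j$, and is zero if $j=0$.) All coefficients are drawn once for the item, uniformly and independently of everything else.

These data define the item's distribution. To produce a sample, independently draw a bit $b\sim\Ber((1+c\tau)/2)$, a uniform point $u\in\F\setminus\{0\}$ and a uniform sign, and output
\[
\frac14+\frac b2\pm\iota\Bigl(u,\ \bigl(f_{h,b}(u),\ s_h+f_{h,0}(0)+f_{h,1}(0)\bigr)_{h\in H}\Bigr).
\]
Here $\iota$ is a fixed injection of the finite set $\F^{1+2|H|}$ into $(0,1/4)$. The sample lies in $[0,1]$, and it determines $b$, the sign and the argument of $\iota$. The mean of the item is
\begin{equation}\label{eq:mean}
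x=\frac12+\frac{c\tau}{4}.
\end{equation}

The \emph{pattern} of $M$ samples is $\omega=((b_t,u_t))_{t\le M}$. Let $P_c$ be its law in class $c$. We say that $\omega$ \emph{opens} $h\in H$ if the samples with $b_t=1$ contain at least $h$ distinct points and those with $b_t=0$ contain at least $m-h$ distinct points. Opening two elements $h<h'$ of $H$ would take $h'+m-h\ge m+2$ samples, so at most one is opened. The \emph{flag} $\phi$ is $1$ if some $h$ is opened and $s_h=1$, and is $0$ otherwise. The \emph{view} of the item is $(\omega,\phi)$.

\begin{lemma}\label{lem:view}
The view is a function of the samples. The conditional law of the samples given the class, the secrets and the pattern depends only on the view.
\end{lemma}

\begin{proof}
If $h$ is opened, interpolation recovers $f_{h,0}$ and $f_{h,1}$, and hence $s_h$. This proves the first claim.

Given the class, secrets and pattern, the signs and the entries belonging to different $h$ are independent, and their laws do not involve the class. If $h$ is not opened, then one of its two polynomials is evaluated at fewer nonzero points than it has coefficients. The value of that polynomial at $0$ is then uniform, and independent of its revealed values and of the other polynomial. So the law of the entries belonging to $h$ does not depend on $s_h$. If $h$ is opened, then $s_h=\phi$ is part of the view.
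\end{proof}

Consequently, an $M$-sample strategy acts as a randomized rule on the $n$ views, and this rule does not depend on the distribution of classes and secrets. Given the views, the selected index is independent of the classes.

\subsection{Two priors}

For $a\in\{+1,-1\}$, define the prior $\Pi_a$ as follows; in subscripts we abbreviate $\pm1$ to $\pm$. The classes $+1$ and $-1$ each have probability $\delta$. If $c\ne a$, all secrets are zero. If $c=a$, the secrets are independent with
\[
\Pr[s_h=1]=\frac{1}{\delta K\,(1+a\tau)^h(1-a\tau)^{m-h}}.
\]
This is a probability, because for $h\in H$,
\[
(1+a\tau)^h(1-a\tau)^{m-h}\ge e^{-2\tau\sqrt m-m\tau^2}\ge e^{-1-2m\tau^2}\ge K^{-1/2}=\frac1{\delta K}.
\]
Both priors have mean $1/2$, and under $\Pi_a$ every flagged item has class $a$. Let $Q_a$ be the law of one item's view under $\Pi_a$.

\begin{lemma}\label{lem:kl}
If $r=0$, then $Q_+=Q_-$, and an item is flagged with probability in $[1/(3K),1/K]$. If $r=1$, then $\KL(Q_+\|Q_-)\le9\tau^2/K$.
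\end{lemma}

\begin{proof}
The pattern has the same law under both priors, and a pattern that opens nothing is never flagged. Suppose that $\omega$ opens $h$ and has $j$ ones. Then $P_a(\omega)=P_0(\omega)(1+a\tau)^j(1-a\tau)^{M-j}$, so
\begin{equation}\label{eq:flaglaw}
Q_a(\omega,1)=\frac{P_0(\omega)}{K}\,(1+a\tau)^{j-h}(1-a\tau)^{r-(j-h)},
\qquad 0\le j-h\le r.
\end{equation}

For $r=0$ this equals $P_0(\omega)/K$ for both values of $a$, so $Q_+=Q_-$. The $m$ points are distinct with probability at least $1-\binom m2/(5m^2)\ge9/10$. Hence under $P_0$ some $h$ is opened with probability at least $\frac38\cdot\frac9{10}\ge\frac13$.

For $r=1$, the two values in~\eqref{eq:flaglaw} are $(1\pm\tau)P_0(\omega)/K$ in some order. So $Q_+$ and $Q_-$ differ by $2\tau P_0(\omega)/K$ at $(\omega,1)$, and by the same amount at $(\omega,0)$. Class $+1$ is never flagged under $\Pi_-$, so $Q_-(\omega,0)\ge\delta P_+(\omega)\ge Q_+(\omega,1)$. Therefore
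\[
\KL(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le\sum_\omega\frac{4\tau^2P_0(\omega)}{K}\Bigl(\frac1{1+\tau}+\frac1{1-\tau}\Bigr)\le\frac{9\tau^2}{K}.\qedhere
\]
\end{proof}

Next we show that good items cannot be found without their flags.

\begin{lemma}\label{lem:unflagged}
Under either prior, every $M$-sample strategy satisfies $\Pr[c_I=+1,\ \phi_I=0]\le2K^{-1/4}$.
\end{lemma}

\begin{proof}
Let $Y_i=\sum_{t\le M}(2b_{it}-1)$. Items of class $0$ are never flagged. So, given the views, an unflagged item $i$ has class $+1$ with probability at most
\[
\frac{\delta P_+(\omega_i)}{(1-2\delta)P_0(\omega_i)}\le2\delta\,e^{\tau Y_i}.
\]
By Lemma~\ref{lem:view}, it suffices to prove that $\E\max_ie^{\tau Y_i}\le K^{1/4}$.

If $m\le\log n$, this holds because $\tau Y_i\le2m\tau\le\frac1{50}\log K$. Otherwise $m\tau^2\le10^{-4}\log^2K/\log n$. Given its class, $Y_i$ is a sum of $M\le2m$ independent signs, each of mean at most $\tau$. For $p\ge1$, Hoeffding's lemma gives
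\[
\E e^{p\tau Y_i}\le e^{pM\tau^2+p^2M\tau^2/2}\le e^{3p^2m\tau^2}.
\]
Taking $p=8\log n/\log K$, we obtain
\[
\E\max_ie^{\tau Y_i}\le\Bigl(\sum_i\E e^{p\tau Y_i}\Bigr)^{1/p}\le n^{1/p}e^{3pm\tau^2}\le K^{1/8+24/10^4}\le K^{1/4}.\qedhere
\]
\end{proof}

\subsection{Value gap}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The target $T$ computes the flags from $m$ samples per item. It averages $k$ items, taking flagged items first and breaking ties by index.

\emph{The target.} By the case $r=0$ of Lemma~\ref{lem:kl}, whose proof applies to either value of $\tau$, the number $N$ of flags that $T$ sees is binomial with mean $\lambda\in[k/3,k]$. Since $\min\{N,k\}\ge N-N^2/(4k)$,
\[
\E\min\{N,k\}\ge\lambda\Bigl(1-\frac{\lambda+1}{4k}\Bigr)\ge\frac\lambda2\ge\frac k6.
\]
Under $\Pi_+$, flagged items have class $+1$. Given all the flags, an unflagged item has class $-1$ with probability at most $\delta/(1-1/K)\le2\delta$. By~\eqref{eq:mean},
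\begin{equation}\label{eq:target}
\val(T;\Pi_+)\ge\frac12+\frac\tau4\Bigl(\frac16-2\delta\Bigr).
\end{equation}

\emph{A safe strategy.} Let $S$ be a safe $M$-sample strategy, and let flags now refer to $M$ samples. Let $\alpha_a$ be the probability that $S$ selects a flagged item under $\Pi_a$. Under $\Pi_-$, safety and~\eqref{eq:mean} give $\Pr[c_I=-1]\le\Pr[c_I=+1]$. All flagged items have class $-1$ under this prior, so by Lemma~\ref{lem:unflagged},
\[
\alpha_-\le\Pr[c_I=-1]\le\Pr[c_I=+1]=\Pr[c_I=+1,\ \phi_I=0]\le2K^{-1/4}.
\]
By Lemma~\ref{lem:kl}, the divergence between the laws of the $n$ views is zero if $r=0$, and at most $9k\tau^2\le10^{-3}\log K$ if $r=1$. By Lemma~\ref{lem:view} and data processing, the same bound holds for $\KL(\Ber(\alpha_+)\|\Ber(\alpha_-))$. The latter is at least $\alpha_+\log(1/\alpha_-)-\log2$. Hence, for large $K$,
\[
\alpha_+\le\frac{10^{-3}\log K+\log2}{\frac14\log K-\log2}\le\frac1{50}.
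\]
Applying Lemma~\ref{lem:unflagged} under $\Pi_+$ now gives
\[
\val(S;\Pi_+)\le\frac12+\frac\tau4\Pr[c_I=+1]\le\frac12+\frac\tau4\Bigl(\frac1{50}+2K^{-1/4}\Bigr).
\]
Comparing with~\eqref{eq:target}, we get $\val(T;\Pi_+)-\val(S;\Pi_+)\ge\tau/32=\psi_r/3200$ for large $K$. Some instance in the support of the prior has at least this gap.
\end{proof}

This proof uses safety only through $\val(S;\Pi_-)\ge\mu_{\Pi_-}$. Every constant strategy has value $\mu_\Pi$ under a prior $\Pi$, so the same lower bound holds for strategies that dominate any other fixed benchmark.

\section{Conclusion}

With one sample, the gain obtained in~\cite{BCKP} is essentially all that a safe strategy can get under a prior. For any number of samples, safety can cost as much as the full statistical error of selection. One more sample per item removes almost all of this cost when the target averages over many items.

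Several questions remain. We do not know the order of $R_r$ as $r$ grows. The target in Theorem~\ref{thm:main} is built for the proof, and for ERM itself we do not know whether a constant loss already occurs when $\log K$ is of order $m$ instead of $m\log m$. Finally, we have not shown that $\Sshift$ is admissible, and it would be useful to have an explicit admissible strategy with the same guarantee.

\appendix

\section{Missing proofs}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:soft}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $v=m\beta^2/8\le\frac18\log n$. The cumulant generating function $\Lambda_i$ of $h_i$ satisfies $0\le\Lambda_i''\le m/4$. Hence
\[
-\E\log W_i=\Lambda_i(\beta)-\beta\Lambda_i'(0)\in[0,v],
\qquad
\log\E W_i^2=\Lambda_i(2\beta)-2\Lambda_i(\beta)\le2v,
\]
and $\mathrm{Var}(\log W_i)\le2v$.

Let $\overline W=\frac1j\sum_{i\le j}W_i$ and $G=-\frac1j\sum_{i\le j}\log W_i$. Jensen's inequality gives $e_j\ge0$ and $-\log\overline W\le G$, so $e_j\le v$. If $k<\sqrt n$, then $v\le\frac14\log K$ and we are done.

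Suppose that $k\ge\sqrt n$. We have $\E G^2\le v^2+2v\le e^{2v}$, and Chebyshev's inequality gives $\Pr[\overline W<1/2]\le4e^{2v}/j$. By Cauchy--Schwarz,
\[
e_j\le\log2+\E\bigl[G\,\mathbf 1\{\overline W<1/2\}\bigr]\le\log2+\frac{2e^{2v}}{\sqrt j}.
\]
The average over $j\le k$ is at most $\log2+4e^{2v}/\sqrt k$. This is at most $5$, since $e^{2v}\le n^{1/4}\le\sqrt k$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:erm}}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $j=0,\dots,m$, let $w_j=1/\eps+5j^2/\eps^2$ and $\theta_j=1/w_j\in(0,\eps]$. By Lagrange interpolation, every polynomial $q$ of degree at most $m$ satisfies $q(1)=\sum_jc_jq(w_j)$, where
\[
c_j=\prod_{\substack{0\le l\le m\\ l\ne j}}\frac{w_l-1}{w_l-w_j}=\prod_{\substack{0\le l\le m\\ l\ne j}}\frac{l^2+t}{l^2-j^2},
\qquad t=\frac{\eps(1-\eps)}5.
\]
In particular $c_0=\prod_{l=1}^m(1+t/l^2)$, so $0<c_0\le e^{t\pi^2/6}\le6/5$. For $j\ge1$ we have
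\[
\prod_{\substack{1\le l\le m\\ l\ne j}}|l^2-j^2|=\frac{(m-j)!\,(m+j)!}{2j^2},
\]
and therefore
\[
|c_j|\le\frac{t}{j^2}\cdot c_0\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac{2tc_0}{j^2}.
\]
It follows that $\sum_{j\ge1}|c_j|\le2\cdot\frac\eps5\cdot\frac65\cdot\frac{\pi^2}6\le\eps$.

Let $p$ be a polynomial of degree at most $m$. Apply the interpolation formula to $q(w)=w^mp(1/w)$ and move the negative terms to the left:
\[
p(1)+\sum_{j:\,c_j<0}|c_j|\,w_j^m\,p(\theta_j)=\sum_{j:\,c_j>0}c_j\,w_j^m\,p(\theta_j).
\]
The two sides integrate $p$ against positive measures. Taking $p=1$ shows that these have the same total mass $Z$. Divide by $Z$, and call the left measure $\nu$ and the right one $\nu'$. Their first $m$ moments agree, and $\nu(\{1\})=1/Z$. Since $c_0>0$,
\[
\int_{[0,\eps]}\theta^m\,d\nu=\frac1Z\sum_{j:\,c_j<0}|c_j|\le\frac\eps Z
\qquad\text{and}\qquad
Z\le1+\eps w_m^m\le w_m^m\le\Bigl(\frac{3m}{\eps}\Bigr)^{2m}.\qedhere
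\]
\end{proof}

\end{document}
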